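# Sharp Error Bounds for the Stochastic Automata Algorithm for Relaxation Labeling

Claude

*Autonomous unpublished manuscript*

*Abstract*—The final labeling produced by the automata algorithm with constant step \(a\) is analyzed for symmetric compatibility functions on \(N\) objects. If there are no ties and the initial probabilities are noisy, this labeling is inconsistent with probability at most \(6a^{\kappa}\), where \(\kappa=e^{-O(N)}\). The expected fraction of inconsistent objects, summed over the integer values of \(\log\log(1/a)\ge 0\), is bounded independently of \(N\). Both bounds have the optimal dependence on \(N\). Neither hypothesis can be dropped, but both can be enforced in any symmetric problem.

*Index Terms*—Relaxation labeling, learning automata, replicator dynamics, network coordination games.

## I. INTRODUCTION

Relaxation labeling looks for an assignment of labels to objects in which every label is best supported by its context [3]. Thathachar and Sastry [2] proposed doing this with one learning automaton per object. For symmetric compatibility functions, Sastry and Thathachar [1, Theorem 3.1] state that the algorithm converges to a consistent labeling when its step is sufficiently small. Their argument concerns an ordinary differential equation (ODE) that approximates the algorithm on bounded time intervals. It gives no error probability and does not say how the step should depend on the number of objects. Read as a claim about the limit of the algorithm, the statement also needs further hypotheses (Example 3.2).

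The ODE is the replicator equation of a network coordination game. Kleinberg, Piliouras and Tardos [4] showed that such dynamics select weakly stable equilibria, which are pure in almost all congestion games. Panageas and Piliouras [5] proved for network coordination games that every solution converges, and that almost every solution has a weakly stable limit. These results concern a fixed game. Anagnostides *et al.* [6] proved exponential lower bounds on the convergence time of multiplicative weights, and an exponential upper bound for reaching approximate equilibria by lazy, alternating updates. For stochastic updates, convergence in potential games is known for exponential weights with decreasing exploration [7], whereas a reward-inaction automaton with constant step can fail even in a two-armed bandit [8].

In this paper we bound the error in the limit of the stochastic algorithm itself (Theorem 3.1). The error probability is at most an explicit power of the step. A step doubly exponentially small in \(N\) makes the whole labeling consistent with high probability, and so small a step can be necessary. If a small fraction of inconsistent objects is acceptable, the step can be chosen, at random, without reference to \(N\). The main tool is a new estimate for the ODE: the expected total time for which an average object is ambiguous is bounded independently of \(N\). We know of no earlier bounds of either kind for this algorithm.

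## II. RELAXATION LABELING

There are \(N\) objects and \(M\ge2\) labels. Put \(n=NM\). A label assignment is a column vector \(P=(p_1,\dots,p_N)\in\mathbb R^n\) whose blocks are probability vectors. The assignments form a set \(K\), whose corners correspond to the labelings \(s=(s_1,\dots,s_N)\). We write \(e_q\) for a unit coordinate vector and \(|\cdot|\) for the Euclidean norm.

The compatibilities \(r_{ij}(q,l)\ge0\), with \(r_{ii}=0\), form an \(n\times n\) matrix \(R\) with blocks \(R_{ij}\). We also allow unary terms \(h_i(q)\ge 0\), which are zero in [1]. The support for label \(q\) at object \(i\) under a labeling, and the vector of supports under an assignment, are

\[
u_i(q,s)=h_i(q)+\sum_j r_{ij}(q,s_j),\qquad S(P)=h+RP. \tag{1}
\]

**Definition 2.1:** Object \(i\) is *consistent* in \(s\) if \(u_i(s_i,s)\ge u_i(q,s)\) for all \(q\). The labeling is consistent if every object is.

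### Symmetric Compatibility Functions

We make two assumptions on the problem.

**(A1)** \(R\) is symmetric, and \(0<b\le u_i(q,s)\le1\) for all \(i,q,s\).

**(A2)** For some \(\gamma\in(0,1]\), we have \(|u_i(q,s)-u_i(l,s)|\ge\gamma\) for all \(i,s\) and \(q\ne l\).

Assumption (A2) holds for some \(\gamma\) outside finitely many hyperplanes in the space of problems. By (A1), all components of \(S(P)\) lie in \([0,1]\), and

\[
\sum_j\max_l r_{ij}(q,l)\le1\quad\text{for all } i,q. \tag{2}
\]

**Definition 2.2:** Objects \(i,j\) are *adjacent* if \(\max_{q,l}r_{ij}(q,l)\ge\gamma\). Distances between objects refer to this graph. Put \(\delta=\gamma/4\). Given \(s\), put \(x_j=1-p_{js_j}\), and call object \(j\) *near* \(s\) if \(x_j\le\delta\).

The first lemma shows why no sparsity assumption on \(R\) is needed.

**Lemma 2.1:**

a) Each object is adjacent to at most \(M/\gamma\) others. The sign of \(u_i(q,s)-u_i(l,s)\) depends only on the labels of the objects adjacent to \(i\).

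b) If all objects adjacent to \(i\) are near \(s\) and \(q\neq l\), then \(S_{iq}-S_{il}\) has this sign and has modulus at least \(\gamma/2\).

*Proof:* a) Summing (2) over \(q\) bounds the degree. Relabeling one nonadjacent object changes the difference by less than \(2\gamma\), so by (A2) it cannot change the sign.

b) Replace \(p_j\) by \(e_{s_j}\) for every adjacent \(j\). By (2), each \(S_{iq}\) changes by at most \(\delta\). By a), the resulting difference is an average of numbers with the stated sign and modulus at least \(\gamma\). ∎

Define the *ambiguities* \(\alpha_i=1-|p_i|^2\) and \(A=\sum_i\alpha_i\). Note that \(1-\max_q p_{iq}\le\alpha_i\). Let \(D\) be block diagonal with blocks \(D_i=\operatorname{diag}(p_i)-p_ip_i^T\), so that

\[
z^TD_iz=\sum_{q<l}p_{iq}p_{il}(z_q-z_l)^2. \tag{3}
\]

Put \(V_i=S_i^TD_iS_i\). Let \(\lambda=\lambda(P)\) be the sum of the positive eigenvalues of \(H=D^{1/2}RD^{1/2}\). The next lemma is a quantitative form of the trace argument of [4], valid also away from equilibrium.

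**Lemma 2.2:** At every \(P\in K\), we have \(\ \gamma^2A/2\le\sum_iV_i+\lambda\).

*Proof:* The component \((RDz)_{iq}\) is the sum over \(j\) of the covariances of \(r_{ij}(q,\cdot)\) and \(z_j\) under \(p_j\). The standard deviation of \(r_{ij}(q,\cdot)\) is at most half its maximum, so (2) gives

\[
\|RDz\|_\infty\le\tfrac12\|z\|_\infty. \tag{4}
\]

Since \(H\) has the same eigenvalues as \(RD\), they have modulus at most \(1/2\). They sum to zero because \(R_{ii}=0\). Hence \(\operatorname{tr}H^2\le\lambda\).

Draw the labels \(s_j\) independently from \(P\). The vector \(u_i=u_i(\cdot,s)\) has mean \(S_i\) and covariance \(\sum_jR_{ij}D_jR_{ji}\). By (3) and (A2),

\[
\frac{\gamma^2}{2}A\le\sum_iE[u_i^TD_iu_i]=\sum_iV_i+\operatorname{tr}H^2 .\qquad∎
\]

Let \(Q\) be the Moore–Penrose inverse of \(R\), so that \(RQ=QR\) is the orthogonal projection onto the range of \(R\). Let \(n_+\) be the number of positive eigenvalues of \(R\), which is also that of \(Q\).

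**Lemma 2.3:** Let \(J\) be an \(n\times n_+\) matrix with columns in the range of \(R\). If \(G=J^TQJ\) is positive definite, then \(\operatorname{tr}(G^{-1}J^TDJ)\ge\lambda\).

*Proof:* Put \(\Pi=JG^{-1}J^T\succeq0\). For \(z\in\mathbb R^n\), the vector \(v=(R-\Pi)z\) lies in the range of \(R\) and satisfies \(J^TQv=0\). If \(v^TQv>0\), then \(Q\) would be positive definite on a space of dimension \(n_++1\). Therefore

\[
0\ge v^TQv=z^TRQv=z^T(R-\Pi)z .
\]

Thus \(D^{1/2}\Pi D^{1/2}\) dominates both \(H\) and \(0\). Evaluating its trace in an orthonormal eigenbasis of \(H\) gives the claim. ∎

## III. AUTOMATA ALGORITHM FOR RELAXATION LABELING

For \(y\in\mathbb R^n\), let \(\sigma(y)\in K\) have components \(e^{y_{iq}}/\sum_le^{y_{il}}\). In [1] the initial probabilities come from noisy measurements. We model this as follows.

**(A3)** \(P(0)=\sigma(y(0))\), where, for some \(B\ge1\), the random vector \(y(0)\) lies in \([-B,B]^n\) and has a density bounded by \(B^n\).

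For instance, \(y(0)\) may be an arbitrary bounded signal plus independent uniform noise.

### The Algorithm

Fix \(0<a<1\). At each instant \(k=0,1,\dots\), do the following.

1) **Selection:** The objects independently draw labels \(s_i(k)\) from \(p_i(k)\).

2) **Response:** Object \(i\) receives \(\beta_i(k)\in[b,1]\), whose conditional mean given \(s(k)\) and the past is \(u_i(s_i(k),s(k))\).

3) **Update:**
\[
p_i(k+1)=p_i(k)+a\beta_i(k)\big(e_{s_i(k)}-p_i(k)\big). \tag{5}
\]

**Remark 3.1:** This is the algorithm of [1], with exact or noisy responses. Only the product \(a\beta_i\) enters (5), so the factor \(1/N\) used there can be absorbed into \(R\) or \(a\). For fixed local compatibilities on an image, dividing by the neighborhood size makes \(b\) and \(\gamma\) independent of \(N\).

### Analysis of the Algorithm

Below, \(C\) denotes constants that depend only on \(M,\gamma,b,B\) and may change between occurrences.

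The conditional mean increment in (5) is \(af_i(P(k))\), where the drift is \(f_i=D_iS_i\). The solution of the ODE \(d\bar P/dt=f(\bar P)\) with \(\bar P(0)=P(0)\) is given by

\[
\bar P(t)=\sigma(y(t)),\qquad \dot y=h+R\sigma(y), \tag{6}
\]

because the Jacobian of \(\sigma\) is \(D\). In time integrals, \(A,\alpha_i,V_i,f_i,\lambda\) are evaluated along (6). Put \(\Lambda(T)=\int_0^T\lambda\,dt\).

We collect some elementary estimates. By the Cauchy–Schwarz inequality,

\[
\|f_i\|_1\le\sum_{q\ne l}p_{iq}p_{il}|S_{iq}-S_{il}|\le\min\{\alpha_i,\sqrt{2\alpha_iV_i}\}. \tag{7}
\]

As in [1], \(F=h^TP+\frac12P^TRP\) is a Lyapunov function. It takes values in \([0,N]\) and has derivative \(\sum_iV_i\) along (6), so

\[
\int_0^\infty\sum_iV_i\,dt\le N. \tag{8}
\]

The drift of \(x_i\) is \(\varphi_i=p_{is_i}\sum_{q\ne s_i}p_{iq}(S_{iq}-S_{is_i})\), and always \(|\varphi_i|\le x_i\). If the objects adjacent to \(i\) are near \(s\), then (3) and Lemma 2.1 give

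\[
V_i\ge\gamma|\varphi_i|/2. \tag{9}
\]

If, in addition, \(i\) is near \(s\) and consistent in \(s\), then

\[
\varphi_i\le-\gamma x_i/4. \tag{10}
\]

Finally, each selection of \(s_i\) multiplies \(x_i\) by at most \(1-ab\). Summing over the first instant of a different selection gives

\[
\Pr\{s_i(k')\ne s_i\text{ for some }k'\ge k\mid\text{history up to }P(k)\}\le \frac{x_i(k)}{ab}. \tag{11}
\]

**Lemma 3.1:** Let \(t\ge2B\). If, along (6), object \(i\) and its adjacent objects are near \(s\) throughout \([t,5t/\gamma]\), then \(i\) is consistent in \(s\).

*Proof:* Suppose \(q\) has greater support than \(s_i\). At time \(t\) we have \(y_{iq}-y_{is_i}\ge-2B-t\ge-2t\). By Lemma 2.1, this difference then increases at rate at least \(\gamma/2\) for a time at least \(4t/\gamma\). It becomes nonnegative, which contradicts \(\bar p_{is_i}\ge3/4\). ∎

Next we show that ambiguity forces a certain volume to expand, and that there is little room for it to do so. Increasing indefinite quadratic forms are a classical way to prove expansion [9]. The comparison of expansion with entropy, here and in Lemma 3.4, follows the idea of Mañé's proof of Pesin's formula [10].

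**Lemma 3.2:** For every \(T\ge0\), \(\rho\ge B\) and \(\hat y\in\mathbb R^n\),

\[
E\big[e^{\Lambda(T)};\ \|y(T)-\hat y\|_\infty\le\rho\big]\le(7B\rho)^n .
\]

In particular, \(Ee^{\Lambda(T)}\le(7B(B+T))^n\).

*Proof:* If \(n_+=0\), then \(R=0\) because its trace is zero, and the claim is trivial. Otherwise let the columns of \(U\) be an orthonormal basis of the span of the eigenvectors of \(R\) with positive eigenvalues. Write \(y(0)=Uv+w\) with \(U^Tw=0\). For fixed \(w\), define \(\Psi(v)=U^Ty(T)\).

The map \(\Psi\) is injective. Indeed, let \(y,y'\) be the solutions for \(v\ne v'\). Their difference \(z\) stays in the range of \(R\), and

\[
\frac d{dt}z^TQz=2z^T\big(\sigma(y)-\sigma(y')\big)\ge0,
\]

since \(\sigma\) has a positive semidefinite Jacobian. Thus \(z^TQz\) remains positive, which forces \(U^Tz(T)\ne0\).

The matrix \(J=\partial y/\partial v\) satisfies \(\dot J=RDJ\) and \(J(0)=U\), so its columns lie in the range of \(R\). For \(G=J^TQJ\) we get \(G(0)\succ0\) and \(\dot G=2J^TDJ\succeq0\). Lemma 2.3 therefore gives \(\frac{d}{dt}\log\det G\ge2\lambda\). Moreover \(Q\preceq UG(0)U^T\), so \(G\preceq(U^TJ)^TG(0)(U^TJ)\). Consequently

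\[
|\det\Psi'(v)|\ge\left(\frac{\det G(T)}{\det G(0)}\right)^{1/2}\ge e^{\Lambda(T)}. \tag{12}
\]

On the event in the lemma, \(\Psi(v)\) lies in a fixed ball of radius \(\rho\sqrt n\) in dimension \(n_+\). Also, \(w\) lies in a ball of that radius in dimension \(n-n_+\). In dimension \(m\), such a ball has volume at most

\[
\int_{\mathbb R^m} e^{n/2-|z|^2/(2\rho^2)}dz=e^{n/2}(\sqrt{2\pi}\rho)^m .
\]

Change variables from \(v\) to \(\Psi(v)\), using (12), and then integrate over \(w\). By (A3), the expectation is at most \(B^n(e\sqrt{2\pi}\rho)^n\le(7B\rho)^n\). For the last assertion take \(\hat y=0\) and \(\rho=B+T\). ∎

Let \(\tau\) be the first time at which, along (6), all objects are near one consistent labeling. By (10), they remain near it afterwards. The next proof counts geometrically lengthening phases by their gain in \(F\), as is done for lazy dynamics in [6]. Lemma 3.2 supplies the control of simultaneous motion.

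**Lemma 3.3:** For all \(T\geq 0\) we have \(\Pr\{\tau>T\}\le e^{1-T/\Gamma}\), where \(\Gamma\le M^2B(2/\gamma)^{O(N/\gamma^2)}\) with an absolute implied constant.

*Proof:* Put \(m=\lfloor16N/\gamma^2\rfloor+1\) and \(\Theta=(10/\gamma)^m\). For \(T_0\ge2B\), let \(T_l=(10/\gamma)^lT_0\). Suppose that \(\tau>T_m\) and \(\int_0^{T_m}A\,dt<\delta T_0/2\).

For each \(l<m\) there is then a time \(t\in[T_l,2T_l]\) with \(A<\delta/2\). At that time all \(x_i<\delta/2\) for some labeling \(s\), which is inconsistent because \(\tau>t\). By Lemma 3.1, some \(x_i\) reaches \(\delta\) by time \(5t/\gamma\le T_{l+1}\). Up to the first such time (9) applies, so

\[
\int_{T_l}^{T_{l+1}}\sum_iV_i\,dt\ge\gamma^2/16 .
\]

These \(m\) inequalities contradict (8).

Thus \(\tau>T_m\) implies \(\int_0^{T_m}A\,dt\ge\gamma T_0/8\). By Lemma 2.2 and (8), it then implies \(\Lambda(T_m)\ge\gamma^3T_0/16-N\). Markov's inequality and Lemma 3.2 yield

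\[
\Pr\{\tau>\Theta T_0\}\le(14B\Theta T_0)^ne^{N-\gamma^3T_0/16}\le e^{Y-\gamma^3T_0/32},
\]

where \(Y=B+n\log(1300\,nB\Theta/\gamma^3)\). The second step uses \(n\log T_0\le\gamma^3T_0/32+n\log(32n/\gamma^3)\). The final bound also holds for \(T_0<2B\), where it exceeds one. Since \(\min\{1,e^{Y-z}\}\le e^{1-z/Y}\), we may take \(\Gamma=32\Theta Y/\gamma^3\), which has the stated size. ∎

Lemmas 2.2 and 3.2 give \(E\int_0^TA\,dt\le CN\log(2+T)\). We remove the logarithm by showing that the solution has a short approximate description.

**Lemma 3.4:** \(\ E\int_0^\infty A\,dt\le CN\).

*Proof:* Let \(\rho\ge\max\{B,4\}\) and let \(T\) be a multiple of \(\rho\). The constants in this proof depend on neither. Divide \([0,T]\) into blocks \(I_m=[m\rho,(m+1)\rho]\). Let \(d_i(m)\) be the difference between the two largest components of \(y_i(m\rho)\), and put

\[
\mathcal A=\int_0^TA\,dt,\qquad \Xi=\sum_i\sum_{m<T/\rho}e^{-d_i(m)/\rho}.
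\]

*Step 1: A bound on \(\Xi\).* Call the pair \((j,m)\) calm if one fixed label of \(j\) has probability at least \(1-\delta\) throughout \(I_m\). If the pair is not calm, then either \(\alpha_j\ge\delta/2\) throughout \(I_m\), or some component of \(\bar p_j\) moves by at least \(\delta/2\). In both cases

\[
\int_{I_m}\big(\alpha_j/\rho+\|f_j\|_1\big)dt\ge\delta/2 .
\]

By (7), \(\|f_j\|_1\le\alpha_j/\rho+\rho V_j/2\). With (8), this shows that at most \(C(\mathcal A/\rho+\rho N)\) pairs are not calm.

Fix \(i\), and delete the blocks in which some adjacent object is not calm. If \(\nu_i\) blocks are deleted, the rest form at most \(\nu_i+1\) runs of consecutive blocks. Within a run, each adjacent object stays near a single label. By Lemma 2.1, every difference \(y_{iq}-y_{il}\) with \(q\ne l\) is then monotone, with speed at least \(\gamma/2\).

Now \(e^{-d_i/\rho}\le\sum_{q<l}e^{-|y_{iq}-y_{il}|/\rho}\). Summing geometric series, a run contributes at most \(M^2/(1-e^{-\gamma/2})\) to \(\Xi\). A deleted block contributes at most one. The degree bound in Lemma 2.1 controls \(\sum_i\nu_i\), and we obtain

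\[
\Xi\le C(\mathcal A/\rho+\rho N). \tag{13}
\]

*Step 2: A code for the solution.* Let \(\omega\) be uniform on \([0,1)\) and independent of \(y(0)\). Define

\[
Z_{iq}(m)=\Big\lfloor\omega+\frac1\rho\int_0^{m\rho}\bar p_{iq}\,dt\Big\rfloor,\qquad \zeta(m)=Z(m+1)-Z(m)\in\{0,1\}^n .
\]

The mean of \(\zeta_{iq}(m)\) over \(\omega\) is the average of \(\bar p_{iq}\) over \(I_m\). The vector \(\hat y(m)=m\rho h+\rho RZ(m)\) is a function of \(\zeta(0),\dots,\zeta(m-1)\). The row sums of \(R\) are at most \(M\), so (6) gives

\[
\|y(m\rho)-\hat y(m)\|_\infty\le B+M\rho\le(M+1)\rho. \tag{14}
\]

We define a probability distribution \(\mu\) on all binary arrays \((\zeta(m))_{m<T/\rho}\), one block at a time. From the earlier blocks compute \(\hat y(m)\). Let \(\hat q\) be the first maximizing index of \(\hat y_i(m)\), and let \(\hat d\) be the difference between its two largest components. Guess that \(\zeta_i(m)=e_{\hat q}\). Under \(\mu\), each bit differs from its guess independently with probability \(\frac12e^{-\hat d/\rho}\).

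For the actual array, the bit \((i,q,m)\) contributes at most \(e^{-\hat d/\rho}\) to \(-\log\mu(\zeta)\) if the guess is right. Otherwise it contributes \(\log2+\hat d/\rho\). Write \(d=d_i(m)\). By (14), \(|\hat d-d|\le2(M+1)\rho\).

If \(d\le2(M+2)\rho\), the contribution is bounded, and hence at most \(Ce^{-d/\rho}\). If \(d>2(M+2)\rho\), then for every \(\omega\) the index \(\hat q\) maximizes \(y_i(m\rho)\). Throughout \(I_m\) it leads by at least \(d-\rho\ge2d/\rho\). The guess is therefore wrong with probability at most \(Me^{-2d/\rho}\), and the mean contribution is at most

\[
Ce^{-d/\rho}+Me^{-2d/\rho}(C+d/\rho)\le Ce^{-d/\rho}.
\]

Summing over all bits gives

\[
E[-\log\mu(\zeta)]\le C\,E\Xi. \tag{15}
\]

*Step 3: Comparison with the expansion.* By (14), each value of \(\zeta\) confines \(y(T)\) to a fixed cube. Apply Lemma 3.2 to each cube and sum with the weights \(\mu\) to get

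\[
E\big[\mu(\zeta)e^{\Lambda(T)}\big]\le(7B(M+1)\rho)^n .
\]

Jensen's inequality and (15) give \(E\Lambda(T)\le C\rho N+C\,E\Xi\). Together with Lemma 2.2, (8) and (13), this yields

\[
E\mathcal A\le C_1(\rho N+E\mathcal A/\rho),
\]

with \(C_1\) independent of \(\rho,T,N\). Since \(E\mathcal A\le NT\) is finite, the choice \(\rho=\max\{B,4,2C_1\}\) gives \(E\mathcal A\le2C_1\rho N\). Now let \(T\to\infty\). ∎

We next pass from the ODE on a finite interval to the algorithm at all later instants. Put

\[
t_a=\frac{\log(1/a)}{20},\qquad k_a=\lfloor t_a/a\rfloor,\qquad \theta=\frac{\gamma}{160},\qquad \Delta=1+\Big\lceil\frac{16}{\gamma\theta}\Big\rceil .
\]

**Lemma 3.5:** Fix \(P(0)\) and a labeling \(s\). Call an object *steady* if, along (6), it is near \(s\) throughout \([t_a/2,t_a]\).

a) If \(j\) is consistent in \(s\), and \(j\) and its adjacent objects are steady, then the algorithm satisfies \(Ex_j(k_a)\le5\sqrt M a^\theta\).

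b) Let \(O_m\) be the set of objects within distance \(m\) of \(i\). Suppose all objects of \(O_\Delta\) are steady and all objects of \(O_{\Delta-1}\) are consistent in \(s\). Then, with probability at least \(1-Ca^{\theta/2}\), object \(i\) selects \(s_i\) at all sufficiently late instants.

*Proof:* a) From the formula for \(f_i\),

\[
\|f_i(P)-f_i(\bar P)\|_1\le2\|p_i-\bar p_i\|_1+2\sum_q\bar p_{iq}|S_{iq}(P)-S_{iq}(\bar P)| .
\]

For deterministic \(\bar P\), (2) bounds the expectation of the right side by \(4\max_jE\|p_j-\bar p_j\|_1\). The martingale part of \(p_i(k)\) has expected \(\ell^1\) norm at most \(a\sqrt{2Mk}\). Put \(\psi(k)=\max_iE\|p_i(k)-\bar p_i(ak)\|_1\) and \(t=ak\). Since \(\|f_i\|_1\le1\),

\[
\psi(k)\le\sqrt{2Mat}+4at+4a\sum_{l<k}\psi(l).
\]

Gronwall's inequality gives \(\psi(k)\le3\sqrt{Ma}\,e^{5t}\). Hence \(E\|p_j(k_a)-\bar p_j(t_a)\|_1\le4\sqrt M a^{1/4}\). By (10), \(1-\bar p_{js_j}(t_a)\le e^{-\gamma t_a/8}=a^\theta\), and a) follows.

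b) Let \(k'=\lceil\theta\log(1/a)/(2a)\rceil\) and \(k^{(m)}=k_a+mk'\). Let \(\Omega_0\) be the sure event. Let \(\Omega_{m+1}\) be the part of \(\Omega_m\) on which, for the algorithm, all objects of \(O_{\Delta-1-m}\) are near \(s\) at all instants in \([k^{(m)},k^{(m+1)}]\). We claim that, for \(0\le m\le\Delta-1\),

\[
E[x_j(k^{(m)});\Omega_m]\le5\sqrt M\,a^{\theta+m\gamma\theta/8}\quad\text{for all }j\in O_{\Delta-1-m}. \tag{16}
\]

For \(m=0\) this is a). For the induction step take \(j\in O_{\Delta-2-m}\). As long as the objects of \(O_{\Delta-1-m}\) are near \(s\), (10) contracts the conditional mean of \(x_j\) by the factor \(1-\gamma a/4\) per instant. Since \((1-\gamma a/4)^{k'}\le a^{\gamma\theta/8}\), the claim follows.

Each process \((1+a)^{-k}x_j(k)\) is a nonnegative supermartingale, and \((1+a)^{k'}\le ea^{-\theta/2}\). Also \(|O_\Delta|\le C\) by Lemma 2.1. The maximal inequality and (16) therefore give \(\Pr(\Omega_m\setminus\Omega_{m+1})\le Ca^{\theta/2}\).

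For \(m=\Delta-1\), the right side of (16) is at most \(Ca^2\). By (11), the probability that \(\Omega_{\Delta-1}\) occurs and \(i\) later selects another label is at most \(Ca\). Adding these probabilities proves b). ∎

For \(\ell=0,1,\dots\), say that \(a\) has *scale* \(\ell\) if \(\ell\le\log\log(1/a)<\ell+1\).

**Theorem 3.1:** Assume (A1)–(A3).

a) For every \(a\in(0,1)\), \(P(k)\) converges almost surely to a labeling \(s^\infty\).

b) There is an absolute constant \(C_0\) such that, for every \(a\in(0,1)\),

\[
\Pr\{s^\infty\text{ is inconsistent}\}\le6a^\kappa,\qquad \kappa=\frac{(\gamma/2)^{C_0N/\gamma^2}}{M^2B}.
\]

c) Let \(W(a)\) be the expected fraction of objects that are inconsistent in \(s^\infty\). Then

\[
\sum_{\ell=0}^\infty\ \sup_{a\text{ of scale }\ell}W(a)\le C,
\]

where \(C\) depends only on \(M,\gamma,b,B\).

*Proof:* a) This is the usual absorption argument for learning models [11]. At any instant, let \(s\) consist of most probable labels. The conditional probability that \(s\) is selected from then on is at least

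\[
\prod_{l\ge0}\big[1-(1-1/M)(1-ab)^l\big]^N>0 .
\]

By Lévy's zero-one law, the selected labeling is almost surely eventually constant. By (5), \(P(k)\) converges to it.

b) Condition on a value of \(P(0)\) with \(\tau\le t_a/2\), and let \(s\) be the consistent labeling approached at time \(\tau\). Lemma 3.5 a) applies to every object. By (10), the process \(\sum_jx_j(k)\), \(k\ge k_a\), stopped when it first exceeds \(\delta\), is a nonnegative supermartingale. It exceeds \(\delta\) with probability at most \(\chi a^\theta\), where \(\chi=20N\sqrt M/\gamma\). If it never does, then \(s^\infty=s\).

Using Lemma 3.3 and \(\min\{1,z\}\le z^{1/\log\chi}\), we get

\[
\Pr\{s^\infty\text{ is inconsistent}\}\le e\,a^{1/(40\Gamma)}+e\,a^{\theta/\log\chi}.
\]

Both exponents are at least \(\kappa\) if \(C_0\) is large enough.

c) Suppose \(t_a\ge4B\), and condition on \(P(0)\). Put \(I=[t_a/2,3t_a/\gamma]\), and call \(j\) quiet if \(\int_I\alpha_j\,dt<\delta/2\). Since \(I\) has length at least one, a quiet object has \(\alpha_j<\delta/2\) at some time in \(I\). By (7), it is then near one label \(s_j\) throughout \(I\). Extend these labels arbitrarily to a labeling \(s\).

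Suppose all objects within distance \(\Delta+1\) of \(i\) are quiet. By Lemma 3.1, those within distance \(\Delta\) are consistent in \(s\). Lemma 3.5 b) then applies to \(i\) and to each adjacent object. By Lemma 2.1 a), \(i\) is consistent in \(s^\infty\) with probability at least \(1-Ca^{\theta/2}\).

At most \((2/\delta)\int_IA\,dt\) objects are not quiet, and each lies within distance \(\Delta+1\) of at most \(C\) objects. Hence

\[
W(a)\le\frac CN\int_{t_a/2}^{3t_a/\gamma}EA\,dt+Ca^{\theta/2}. \tag{17}
\]

After enlarging \(C\), this also holds for \(t_a<4B\), because \(W\le1\).

If \(a\) has scale \(\ell\), then \(I\subset[e^\ell/40,e^\ell/\gamma]\) and \(a^{\theta/2}\le\exp(-\theta e^\ell/2)\). No time belongs to more than \(1+\log(40/\gamma)\) of these intervals. Summing (17) over the scales and applying Lemma 3.4 proves c). ∎

**Remark 3.2:** By c), \(W\) can exceed \(\varepsilon\) on at most \(C/\varepsilon\) scales, however large the problem. If the scale of \(a\) is drawn uniformly from \(\{0,\dots,L-1\}\), the expected fraction of inconsistent objects is at most \(C/L\). For homogeneous image models no such randomization is needed.

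**Corollary 3.1:** Let the objects be the sites of \(\{1,\dots,L\}^d\) with periodic boundary. Let \(h\) and \(r\) be fixed, translation invariant and of finite range, and let them satisfy (A1) and (A2). Let \(y(0)\) be the restriction of a stationary random field on \(\mathbb Z^d\), satisfying (A3) with the same \(B\) for all \(L\). Then

\[
\lim_{a\to0}\ \limsup_{L\to\infty}W(a)=0 .
\]

*Proof:* The vector field in (6) is bounded by one in the maximum norm, and is \(\frac12\)-Lipschitz by (4). For fixed \(t\), its Picard iterates therefore converge uniformly in \(L\). At a given site, each iterate depends only on initial values within a bounded distance, and all but \(o(N)\) sites are farther than this from the boundary. By stationarity, \(EA(\bar P(t))/N\) has a limit \(\bar\alpha(t)\) as \(L\to\infty\).

Lemma 3.4 and Fatou's lemma give \(\int_0^\infty\bar\alpha\,dt\le C\). Bounded convergence in (17) gives \(\limsup_LW(a)\le C\int_{t_a/2}^\infty\bar\alpha\,dt+Ca^{\theta/2}\), which tends to zero with \(a\). ∎

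The hypotheses of the theorem can be enforced in every problem covered by [1].

**Corollary 3.2:** Consider any symmetric problem with labels \(1,\dots,M\) and responses in \([0,1]\), ties allowed, and any \(P\in K\). Let \(\gamma_0\) be the least nonzero value of \(|u_i(q,s)-u_i(l,s)|\), or \(1\) if there is none. Replace \(\beta_i(k)\) by

\[
\big(1+\beta_i(k)+\gamma_0s_i(k)/M\big)/3 .
\]

Start from \(y_{iq}(0)=\log(p_{iq}+\eta)+\xi_{iq}\), where \(0<\eta\le1\) and the \(\xi_{iq}\) are independent and uniform on \([-\eta,\eta]\). Then Theorem 3.1 holds for consistency in the original problem, with \(b=1/3\), \(\gamma=\gamma_0/(3M)\) and \(B=2/\eta\).

*Proof:* The change consists of a unary term and a rescaling. Before the division by three, each difference of supports changes by an amount of modulus between \(\gamma_0/M\) and \(\gamma_0-\gamma_0/M\). This breaks every tie and reverses no strict inequality. Thus (A1)–(A3) hold with the stated constants, and an object consistent in the new problem is consistent in the original one. ∎

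### Sharpness of the Theorem

In both examples \(h=0\), the responses are exact, the labels are \(0\) and \(1\), and \(z_i\) is the probability of label \(1\). Compatibilities that are neither listed nor fixed by symmetry are zero. The first example uses the inertia that drives the lower bounds of [6].

**Example 3.1 (dependence on \(N\)):** Put \(r_{i,i+1}(q,l)=(2+3ql-q-l)/8\), and add \(q/4\) when \(i=1\). The difference \(S_{i1}-S_{i0}\) equals

\[
\frac{3z_2+1}{8},\qquad\frac{3z_{i-1}+3z_{i+1}-2}{8},\qquad\frac{3z_{N-1}-1}{8}
\]

for \(i=1\), \(1<i<N\) and \(i=N\), respectively. So \(b=\gamma=1/8\), and the only consistent labeling is all ones. In the all-zeros labeling, every object except the first is consistent. Take \(y_{i0}(0)\) uniform on \([5,6]\) and \(y_{i1}(0)\) uniform on \([-1,0]\), all independent, so that \(B=6\).

Along (6), let \(T_i\) be the first time at which some \(z_j\) with \(j\ge i\) reaches \(\delta=1/32\). Since \(z_j(0)\le e^{-5}\) and \(\dot z_j\le z_j\), we have \(T_1\ge1\). For \(j>i\), the difference \(y_{j1}-y_{j0}\) decreases at rate at least \(1/16\) until time \(T_i\), and never increases faster than \(1/2\). Hence \(T_{i+1}\ge9T_i/8\).

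For \(N>\Delta\), Lemma 3.5 b) therefore applies to object \(N\) and the all-zeros labeling whenever \(t_a\le(9/8)^{N-\Delta-1}\). So there is an absolute constant \(a_0>0\) such that

\[
\Pr\{s^\infty\text{ is inconsistent}\}\ge\tfrac12\quad\text{if}\quad \exp\big(-(9/8)^{N-\Delta-1}\big)\le a\le a_0 .
\]

Thus \(\kappa\) in b) must be exponentially small in \(N\). Also \(W\ge1/(2N)\) on a number of scales proportional to \(N\), so the bound in c) cannot be replaced by one that tends to zero as \(N\to\infty\).

**Example 3.2 (need for the hypotheses):** Let \(N=3\), \(\varepsilon_0=1/2000\) and \(\varepsilon\in\{0,\varepsilon_0\}\). Put

\[
r_{12}(q,l)=\frac{1+\varepsilon(q+l-8ql)}4,\qquad r_{13}(q,l)=r_{23}(q,l)=\frac{1+l(q-3/8)}4 .
\]

Then (A1) holds with \(b=1/4\). The drifts of \(z_1\) and \(z_3\) are

\[
\tfrac14z_1(1-z_1)\big[\varepsilon(1-8z_2)+z_3\big],\qquad \tfrac14z_3(1-z_3)\big[z_1+z_2-\tfrac34\big],
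\]

and that of \(z_2\) is obtained by exchanging the indices 1 and 2. Start with \(z_1,z_2\in[1/16,1/8]\) and \(0<z_3\le\varepsilon_0\). If \(\varepsilon>0\), require also \(|z_1-z_2|\le a^{1/3}\). We claim that \(\Pr\{s_3^\infty=0\}\to1\) as \(a\to0\), uniformly over these starts.

Put \(w=z_1+z_2+8z_3\). Let \(\nu\) be the first instant with \(w>5/8\), and let \(k_*=\lceil128\log(1/a)/a\rceil\). Before \(\nu\), the drift of \(z_3\) is at most \(-z_3/64\). The drift of \(w\) is therefore nonpositive before \(\nu\), provided that \(\varepsilon=0\) or \(z_1,z_2\ge1/8\).

By Doob's inequality, with probability tending to one, the martingale parts of all three coordinates stay within \(a^{1/3}\) of zero up to \(k_*\). Work on this event, with \(a\) small and \(k\le\min\{\nu,k_*\}\). Then \(z_3\le2\varepsilon_0\), so the drift of \(z_1-z_2\) has modulus at most \(3\varepsilon_0|z_1-z_2|\). If \(\varepsilon>0\), Gronwall's inequality gives

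\[
|z_1-z_2|\le3a^{1/3}e^{3\varepsilon_0ak_*}=o(1).
\]

For either value of \(\varepsilon\), the drift of \(w\) is thus nonpositive when \(1/2\le w\le5/8\). Counting from the last instant with \(w<1/2\), we get \(w\le1/2+10a+20a^{1/3}<5/8\). Hence \(\Pr\{\nu>k_*\}\to1\). Finally, \(E[z_3(k_*);\nu>k_*]\le(1-a/64)^{k_*}\le a^2\), and (11) proves the claim.

For \(\varepsilon=\varepsilon_0\), assumption (A2) holds and every labeling with \(s_3=0\) is inconsistent. From the interior start \((1/8,1/8,\varepsilon_0)\), the error probability therefore tends to one, so (A3) cannot be dropped. If instead the start satisfies (A3) with a density bounded below near this point, the error probability is at least a constant times \(a^{1/3}\) for small \(a\). So the power law in b) cannot be replaced by faster than polynomial decay.

For \(\varepsilon=0\), \(z_1\) is a submartingale, so \(\Pr\{s_1^\infty=1\}\ge1/16\). Every labeling with \(s_1=1\) and \(s_3=0\) is inconsistent. The error probability thus has lower limit at least \(1/16\) on an open set of starts, so (A2) cannot be dropped.

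## IV. CONCLUSION

We have bounded the error in the final labeling of the constant-step automata algorithm for symmetric problems with no ties and a noisy start. Consistency of the whole labeling requires, in the worst case, \(\log\log(1/a)\) of order \(N\), and this order suffices. The expected fraction of inconsistent objects is summable over the scales of \(a\), uniformly in \(N\), and tends to zero with \(a\) in the large-image limit of homogeneous models. A tie-breaking term and a perturbed start extend these conclusions to every symmetric problem. The constants are large, and we have not determined their best dependence on \(M\) and \(\gamma\).
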